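\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\Real{\mathbb{R}}
\def\id{\mathbf{I}}
\def\mD{\mathbf{D}}
\def\mH{\mathbf{H}}
\def\mL{\mathbf{L}}
\def\mO{\mathbf{O}}
\def\mP{\mathbf{P}}
\def\mQ{\mathbf{Q}}
\def\mS{\mathbf{S}}
\def\mU{\mathbf{U}}
\def\mY{\mathbf{Y}}
\def\mZ{\mathbf{Z}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\def\zero{\mathbf{0}}
\def\tX{\pmb{\mathscr{X}}}
\def\bigO{\mathcal{O}}
\def\gr{\operatorname{Gr}}
\def\st{\operatorname{St}}
\def\grad{\operatorname{grad}}
\def\hess{\operatorname{Hess}}
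\def\D{\mathrm{D}}
\def\qr{\texttt{orth}}

\title{A short convergence proof for symmetric Tucker tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of projected gradient descent (PGD) for the symmetric Tucker decomposition. Jin, Kileel, Kolda and Ward proved that, for small step sizes, the PGD subspaces always converge to a first-order critical point, monotonically and at an algebraic rate, and that the limit is second-order critical for almost every initialization. We derive both statements from one ascent inequality. It is obtained in a few lines by following the same subspaces with polar factors in place of QR factors. Expanded at a saddle point, the inequality produces a quadratic form that drives nearby trajectories apart, and Fubini's theorem finishes the proof. No Hessian or Jacobian is computed, and no invariant manifold theorem is needed. Beyond textbook analysis and linear algebra, we use only the \L ojasiewicz gradient inequality.
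\end{abstract}

\section{Introduction}
\label{sec: introduction}

The \emph{symmetric Tucker decomposition} compresses a symmetric tensor by restricting all of its modes to a common low-dimensional subspace. Finding the best subspace is a non-convex problem on the Grassmannian. Jin, Kileel, Kolda and Ward \cite{JKKW} approach it by \emph{projected gradient descent} (PGD), which alternates a Euclidean gradient step on an orthonormal basis with a QR factorization. This iteration underlies their scalable algorithms for moment tensors.

Their main theoretical result has two parts \cite[Theorems 6.1 and 6.2]{JKKW}. From every initialization, the subspaces converge to a first-order critical point. From almost every initialization, the limit is second-order critical. The proof differentiates the QR factorization, computes the Riemannian Hessian of the cost and the Jacobian of the update, compares their spectra, and applies the center-stable manifold theorem. We show that all of these steps can be dropped. Both parts follow from the fact that each iteration gains at least a constant times
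\[
(\text{length of the step})^2+(\text{norm of the gradient})^2 .
\]

\subsection{Related works}

Iterations that take the polar factor of a shifted gradient are well studied. They include the generalized power method \cite{JNRS10} and, on the sphere, the shifted symmetric higher-order power method \cite{KM11}. Regalia \cite{R13} considered power methods for the symmetric Tucker problem. Li and Zhang \cite{LZ19} proved first-order convergence of polar iterations on Stiefel manifolds; see also \cite{DLZ24}. Our ascent inequality is of the kind familiar from this literature. The passage from such an inequality to convergence and rates is the standard \L ojasiewicz argument \cite{AMA05,AB09,SU15}, which we write out in full. In the first-order part, the saving thus comes from recognizing PGD as a polar iteration.

The usual route to second-order guarantees is due to Lee et al.\ \cite{LSJR16,LPPSJR19} and Panageas and Piliouras \cite{PP17}. One shows that the Jacobian of the update has an expanding eigenvalue at each strict saddle, applies the center-stable manifold theorem \cite{S87}, and globalizes by a countable cover. Kileel and Pereira \cite{KP19} did this for the shifted power method, and \cite{JKKW} does it for PGD. Recent extensions treat line searches, varying step sizes and stochastic methods \cite{MB25,MB26,QMMZ26}. They also rest on center-stable sets, which are constructed by a graph transform or by the Lyapunov--Perron method. Of this route we keep only the globalization step.

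Two earlier ideas are close to our local argument. For coordinate descent, Lee et al.\ \cite{LPPSJR19} use the explicit Jacobian to show that the Hessian form grows geometrically in magnitude under the linearized iteration. They deduce an expanding eigenvalue and then call on the center-stable manifold theorem. In dynamical systems, indefinite quadratic forms that increase along differences of orbits are a classical tool, used by Lewowicz \cite{L80} and in the cone conditions of Zgliczy\'nski \cite{Z09}. Our observation is that the ascent inequality alone supplies such a form, namely the Hessian minus a small multiple of the identity, even at a degenerate saddle. We are not aware of an earlier proof along these lines.

\subsection{Our contributions}

We give a self-contained proof of both convergence theorems of \cite{JKKW}, for every symmetric tensor and every rank. Critical points may be degenerate and non-isolated. There are two supporting lemmas, each proved in about half a page. Lemma~\ref{ascent} is the ascent inequality. Lemma~\ref{trap} deduces from it that only a null set of points can remain near a strict saddle. Table~\ref{ingredients} compares the two proofs. Its last three rows are also what we save over a proof assembled from the polar analysis of \cite{LZ19} and the avoidance theorems of \cite{LPPSJR19,MB25}.

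\begin{table}[!htb]
\centering\footnotesize
\caption{Ingredients of the convergence proofs.}
\label{ingredients}
\medskip
\begin{tabular}{lcc}
\toprule
 & \textbf{proof in \cite{JKKW}} & \textbf{this paper}\\
\midrule
\L ojasiewicz gradient inequality & cited & cited\\
convergence and rate from that inequality & cited & proved\\
derivative of the QR factorization & cited & not needed\\
pseudoinverse estimates for the update & proved & not needed\\
formulas for the Hessian and the Jacobian & derived & not needed\\
expanding eigenvalue of the Jacobian & proved & not needed\\
center-stable manifold theorem & cited & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetric Tucker tensor decomposition}
\label{sec: setup}

\subsection{Notation and background}

We follow the notation of \cite{JKKW}. The entrywise inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. Real symmetric tensors of order $d$ and dimension $n$ form the space $\mathbb{S}^d(\Real^n)$. For $1\le r\le n$, the Stiefel manifold and the Grassmannian are
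\[
\st(n,r)=\{\mQ\in\Real^{n\times r} : \mQ^\top\mQ=\id_r\},\qquad
\gr(n,r)=\{\mQ\mQ^\top : \mQ\in\st(n,r)\}.
\]
Both are compact, and they carry the metrics of their ambient spaces. The map $\pi(\mQ)=\mQ\mQ^\top$ is a submersion of the first onto the second. A matrix $\mZ$ is tangent to $\st(n,r)$ at $\mQ$ exactly when $\mQ^\top\mZ$ is skew-symmetric. We write $\nabla$ for the Euclidean gradient, $\grad$ for its orthogonal projection to the tangent space, and $\hess$ for the Riemannian Hessian.

\subsection{Problem statement}

Fix $\tX\in\mathbb{S}^d(\Real^n)$ and a rank $r$. Multiplying $\tX$ by a matrix $\mY$ in every mode gives the tensor with entries
\[
\big(\tX\cdot(\mY,\dots,\mY)\big)_{j_1,\dots,j_d}=\sum_{i_1,\dots,i_d}x_{i_1,\dots,i_d}\,y_{i_1,j_1}\cdots y_{i_d,j_d}.
\]
The best symmetric Tucker approximation of $\tX$ is found by maximizing either of
\[
F(\mQ)=\|\tX\cdot(\mQ,\dots,\mQ)\|^2\ \text{ over }\st(n,r),\qquad
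f(\mP)=\|\tX\cdot(\mP,\dots,\mP)\|^2\ \text{ over }\gr(n,r).
\]
These costs are related by $F=f\circ\pi$ on $\st(n,r)$. The formula for $F$ defines a polynomial on $\Real^{n\times r}$, and $F(\mY\mO)=F(\mY)$ for every orthogonal $r\times r$ matrix $\mO$. Differentiating gives
\begin{equation}
\label{eqn: equivariance}
\nabla F(\mY\mO)=\nabla F(\mY)\,\mO .
\end{equation}

\subsection{PGD algorithm}

Given $\mQ_0\in\st(n,r)$ and step sizes $\gamma_t>0$, the PGD method \cite[Algorithm 1]{JKKW} generates
\begin{equation}
\label{eqn: PGD}
\mQ_{t+1}=\qr\big(\mQ_t+\gamma_t\nabla F(\mQ_t)\big),\qquad \mP_t=\mQ_t\mQ_t^\top .
\end{equation}
Here $\qr$ returns the $n\times r$ orthonormal factor of the QR decomposition. Despite its name, the method ascends $F$.

\section{Convergence analysis}
\label{sec: analysis}

\subsection{Main statements}

\begin{definition}
A point $\mP\in\gr(n,r)$ is first-order critical for $f$ if $\grad f(\mP)=\zero$. Such a point is second-order critical if $\hess f(\mP)$ is negative semidefinite, and is a strict saddle otherwise. The same terms apply to $F$ on $\st(n,r)$.
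\end{definition}

The first theorem holds for every initialization.

\begin{theorem}[{\cite[Theorem 6.1]{JKKW}}]
\label{1st convergence}
For every $\tX\in\mathbb{S}^d(\Real^n)$ there is $\Gamma^*=\Gamma^*(\tX,r)>0$ with the following property. Suppose $\inf_t\gamma_t>0$ and $\sup_t\gamma_t\le\Gamma^*$, and let $\mQ_0\in\st(n,r)$ be arbitrary. Then $f(\mP_t)$ is nondecreasing along \eqref{eqn: PGD}, and $\mP_t$ converges to a first-order critical point $\mP_*$ of $f$. Moreover, $\|\mP_t-\mP_*\|=\bigO(t^{-\alpha})$ for some $\alpha>0$.
\end{theorem}

The second theorem rules out strict saddles for almost every initialization.

\begin{theorem}[{\cite[Theorem 6.2]{JKKW}}]
\label{2nd convergence}
For every $\tX\in\mathbb{S}^d(\Real^n)$ there is $\Gamma^{**}=\Gamma^{**}(\tX,r)>0$ with the following property. For each constant step size $\gamma\in(0,\Gamma^{**}]$ there is a measure-zero set $\mathcal{I}\subseteq\st(n,r)$ such that, whenever $\mQ_0\notin\mathcal{I}$, the sequence $\mP_t$ in \eqref{eqn: PGD} converges to a second-order critical point of $f$.
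\end{theorem}

We prove the theorems in Sections~\ref{subsec: 1st} and~\ref{subsec: 2nd}. The one external tool, the \L ojasiewicz inequality, is stated in Appendix~\ref{sec: supporting}. The two lemmas are proved in Appendices~\ref{proof ascent} and~\ref{proof trap}.

\begin{remark}
\label{rem: quantifier}
The wording in \cite{JKKW} introduces $\mathcal{I}$ together with $\Gamma^{**}$, but the proof there fixes $\gamma$ before constructing $\mathcal{I}$. We have made this dependence explicit. It cannot be removed: Appendix~\ref{sec: example} gives a tensor for which no single null set serves all small step sizes. That example plays no role in the proofs.
\end{remark}

\subsection{Monotonic convergence to first-order critical points}
\label{subsec: 1st}

The theorems concern only subspaces, so we are free to choose convenient bases. Let $K>0$ bound both the norm and the Lipschitz constant of $\nabla F$ on the compact convex set $\{\|\mY\|_2\le1\}$, and put $\Gamma^*=1/(2K)$. For $\mU\in\st(n,r)$ and $0\le\gamma\le\Gamma^*$, define the \emph{polar update}
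\begin{equation}
\label{eqn: polar}
\Psi_\gamma(\mU)=\mY\mS^{-1}\in\st(n,r),\qquad\text{where}\quad \mY=\mU+\gamma\nabla F(\mU),\quad \mS=(\mY^\top\mY)^{1/2}.
\end{equation}
Since $\|\mY-\mU\|_2\le\frac12$, the singular values of $\mY$, which are the eigenvalues of $\mS$, lie in $[\frac12,\frac32]$. Hence $\Psi_\gamma(\mU)$ is well defined and smooth in $(\gamma,\mU)$.

Set $\mU_0=\mQ_0$ and $\mU_{t+1}=\Psi_{\gamma_t}(\mU_t)$. Then
\begin{equation}
\label{eqn: same}
\mP_t=\mU_t\mU_t^\top\quad\text{for all }t\ge0 .
\end{equation}
Indeed, if \eqref{eqn: same} holds at step $t$, then $\mQ_t=\mU_t\mO$ with $\mO$ orthogonal. By \eqref{eqn: equivariance},
$\mQ_t+\gamma_t\nabla F(\mQ_t)=\big(\mU_t+\gamma_t\nabla F(\mU_t)\big)\mO$, so $\mQ_{t+1}$ and $\mU_{t+1}$ have the same column span.

It is therefore enough to prove both theorems for $\mU_t$ and $F$ in place of $\mP_t$ and $f$. Monotonicity and rates carry over because $f(\mP_t)=F(\mU_t)$ and $\|\pi(\mU)-\pi(\mU')\|\le2\|\mU-\mU'\|$ on $\st(n,r)$. Both orders of criticality carry over because $\D\pi$ is surjective: the chain rule gives $\D F=\D f\circ\D\pi$ on tangent vectors and, at a critical point $\mU$,
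\[
\langle\mZ,\hess F(\mU)[\mZ]\rangle=\langle\mZ',\hess f(\pi(\mU))[\mZ']\rangle,\qquad \mZ'=\D\pi(\mU)[\mZ].
\]

The rest of the analysis is based on the following inequality.

\begin{lemma}
\label{ascent}
Let $0<\gamma\le\Gamma^*$ and $0<c\le\min(K/2,\gamma/9)$. For all $\mU\in\st(n,r)$,
\begin{equation}
\tag{$*$}
\label{eqn: ascent}
F(\Psi_\gamma(\mU))-F(\mU)\ \ge\ c\,\Big(\|\Psi_\gamma(\mU)-\mU\|^2+\|\grad F(\mU)\|^2\Big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{proof ascent}. Both terms on the right come from rearranging the identity $\mY=\Psi_\gamma(\mU)\mS$.

\begin{proof}[Proof of Theorem~\ref{1st convergence}]
As $\inf_t\gamma_t>0$, inequality \eqref{eqn: ascent} holds at all steps with the same $c$. So $F(\mU_t)$ is nondecreasing, and it has a finite limit $F_*$. With $e_t=F_*-F(\mU_t)$, $g_t=\|\grad F(\mU_t)\|$ and $h_t=\|\mU_{t+1}-\mU_t\|$, we have
\begin{equation}
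\label{eqn: gap}
e_t-e_{t+1}\ \ge\ c\,(g_t^2+h_t^2)\ \ge\ 2c\,g_th_t .
\end{equation}
In particular $g_t\to0$, so a limit of $\mU_t$ must be first-order critical. If some $e_t$ vanishes, the sequence is constant from that step on, and we are done. Assume that all $e_t$ are positive.

Cover the compact level set $\{F=F_*\}\subseteq\st(n,r)$ by finitely many of the neighborhoods that Theorem~\ref{lojasiewicz} assigns to its points. All accumulation points of $\mU_t$ lie in this level set, so $\mU_t$ eventually stays in the union of the neighborhoods. Since also $e_t\le1$ eventually, there are $\rho>0$ and $\theta\in(0,\frac12)$ such that $e_t^{1-\theta}\le\rho\,g_t$ for all large $t$. Put $\beta=1-2\theta>0$. For such $t$, the concavity of $e\mapsto e^\theta$, the convexity of $e\mapsto e^{-\beta}$ and \eqref{eqn: gap} give
\begin{align*}
e_t^\theta-e_{t+1}^\theta&\ \ge\ \theta\,e_t^{\theta-1}\cdot2c\,g_th_t\ \ge\ (2c\theta/\rho)\,h_t,\\
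e_{t+1}^{-\beta}-e_t^{-\beta}&\ \ge\ \beta\,e_t^{2\theta-2}\cdot c\,g_t^2\ \ge\ c\beta/\rho^2 .
\end{align*}
Summing the first line gives $\sum_{k\ge t}h_k=\bigO(e_t^\theta)$. Thus $\mU_t$ has a limit $\mU_*$, and $\|\mU_t-\mU_*\|=\bigO(e_t^\theta)$. Summing the second line gives $e_t=\bigO(t^{-1/\beta})$. The theorem follows with $\alpha=\theta/\beta$.
\end{proof}

\subsection{Convergence to second-order critical points}
\label{subsec: 2nd}

Inequality \eqref{eqn: ascent} also controls the dynamics near a strict saddle.

\begin{lemma}
\label{trap}
Let $\Psi=\Psi_\gamma$ with $0<\gamma\le\Gamma^*$, and let $\mU_*$ be a strict saddle of $F$ that is fixed by $\Psi$. Then $\mU_*$ has a compact neighborhood $B\subseteq\st(n,r)$ for which the set
\[
N(B)=\{\mU : \Psi^t(\mU)\in B\ \text{for all }t\ge0\}
\]
has measure zero.
\end{lemma}

The proof is in Appendix~\ref{proof trap}. It shows that, in a chart, $N(B)$ meets every line of a certain direction at most once. What remains is the globalization argument of \cite{PP17,LPPSJR19}, which is also used in \cite{JKKW}.

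\begin{proof}[Proof of Theorem~\ref{2nd convergence}]
The map $\Psi_\gamma(\mU)$ is smooth in $(\gamma,\mU)$, and $\Psi_0$ is the identity. By compactness of $\st(n,r)$, there is $\Gamma^{**}\in(0,\Gamma^*]$ such that $\D\Psi_\gamma$ is everywhere invertible for $0<\gamma\le\Gamma^{**}$. Fix such a $\gamma$. Then $\Psi=\Psi_\gamma$ is a local diffeomorphism, so preimages of null sets under $\Psi$ are null.

Let $\Sigma$ be the set of strict saddles fixed by $\Psi$. By second countability, $\Sigma$ is covered by the interiors of countably many neighborhoods $B_j$ from Lemma~\ref{trap}. The set
\[
\mathcal{I}=\bigcup_{j}\ \bigcup_{t\ge0}\ (\Psi^{t})^{-1}\big(N(B_j)\big)
\]
has measure zero. By the proof of Theorem~\ref{1st convergence}, $\mU_t=\Psi^t(\mQ_0)$ converges to a first-order critical point $\mU_*$, which is fixed by $\Psi$ by continuity. If $\mU_*$ is a strict saddle, it lies in the interior of some $B_j$. Then $\mU_t\in N(B_j)$ for large $t$, and so $\mQ_0\in\mathcal{I}$. Hence the limit is second-order critical whenever $\mQ_0\notin\mathcal{I}$.
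\end{proof}

\section{Conclusion and future work}

We derived both convergence guarantees for PGD from the single inequality \eqref{eqn: ascent}. The tensor structure entered only through the analyticity of $F$ and its invariance under $\mY\mapsto\mY\mO$, and the QR factorization only as a way of picking a basis. The proof therefore applies to every real-analytic cost on $\Real^{n\times r}$ with this invariance, and to every orthonormalization rule. Two questions are not addressed here.
\begin{enumerate}
\item \textbf{Vanishing step sizes.} The constant $c$ in \eqref{eqn: ascent} degenerates as $\gamma\to0$. It would be interesting to see whether a rescaled form of Lemma~\ref{trap} recovers avoidance results such as those of \cite{MB26}.
\item \textbf{Streaming.} The scalable algorithms of \cite{JKKW} use sample batches and adaptive step sizes. They need not be monotone, so their analysis requires a substitute for \eqref{eqn: ascent}.
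\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{AMA05} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{AB09} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp.~5--16.

\bibitem{DLZ24} W. Ding, J. Li, and S. Zhang, \emph{Convergence analysis of the transformed gradient projection algorithms on compact matrix manifolds}, arXiv:2404.19392, 2024.

\bibitem{JKKW} R. Jin, J. Kileel, T. G. Kolda, and R. Ward, \emph{Scalable symmetric Tucker tensor decomposition}, arXiv:2204.10824, 2022.

\bibitem{JNRS10} M. Journ\'ee, Y. Nesterov, P. Richt\'arik, and R. Sepulchre, \emph{Generalized power method for sparse principal component analysis}, J. Mach. Learn. Res., 11 (2010), pp.~517--553.

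\bibitem{KP19} J. Kileel and J. M. Pereira, \emph{Subspace power method for symmetric tensor decomposition}, arXiv:1912.04007, 2019.

\bibitem{KM11} T. G. Kolda and J. R. Mayo, \emph{Shifted power method for computing tensor eigenpairs}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1095--1124.

\bibitem{LPPSJR19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program., 176 (2019), pp.~311--337; arXiv:1710.07406.

\bibitem{LSJR16} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{Gradient descent converges to minimizers}, arXiv:1602.04915, 2016.

\bibitem{L80} J. Lewowicz, \emph{Lyapunov functions and topological stability}, J. Differential Equations, 38 (1980), pp.~192--209.

\bibitem{LZ19} J. Li and S. Zhang, \emph{Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation}, arXiv:1912.10390, 2019.

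\bibitem{L65} S. \L ojasiewicz, \emph{Ensembles semi-analytiques}, IH\'ES lecture notes, 1965.

\bibitem{MB25} A.-A. Mu\c{s}at and N. Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804, 2025.

\bibitem{MB26} A.-A. Mu\c{s}at and N. Boumal, \emph{A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782, 2026.

\bibitem{PP17} I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions}, in Innovations in Theoretical Computer Science (ITCS), 2017.

\bibitem{QMMZ26} J. Qiu, B. Ma, A. Milzarek, and J. Zhang, \emph{Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework}, arXiv:2608.03001, 2026.

\bibitem{R13} P. A. Regalia, \emph{Monotonically convergent algorithms for symmetric tensor approximation}, Linear Algebra Appl., 438 (2013), pp.~875--890.

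\bibitem{SU15} R. Schneider and A. Uschmajew, \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality}, SIAM J. Optim., 25 (2015), pp.~622--646.

\bibitem{S87} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{Z09} P. Zgliczy\'nski, \emph{Covering relations, cone conditions and the stable manifold theorem}, J. Differential Equations, 246 (2009), pp.~1774--1819.

\end{thebibliography}

\appendix

\section{Supporting theorem}
\label{sec: supporting}

\begin{theorem}[{\L ojasiewicz \cite{L65}; see \cite[Proposition 2.2]{SU15}}]
\label{lojasiewicz}
Let $F$ be a real-analytic function on a real-analytic submanifold $\mathcal{M}$ of a Euclidean space. For each $\vx_*\in\mathcal{M}$ there are $\rho>0$, $\theta\in(0,\frac12]$ and an open neighborhood of $\vx_*$ in $\mathcal{M}$ on which
\[
|F(\vx)-F(\vx_*)|^{1-\theta}\le\rho\,\|\grad F(\vx)\| .
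\]
\end{theorem}

The theorem applies here because $F$ is a polynomial and $\st(n,r)$ is a regular level set of the polynomial map $\mY\mapsto\mY^\top\mY\in\mathbb{S}^2(\Real^r)$.

\section{Proof of Lemma~\ref{ascent}}
\label{proof ascent}

\begin{proof}
Let $\mD=\Psi_\gamma(\mU)-\mU$, and recall that $\mS$ is symmetric with eigenvalues in $[\frac12,\frac32]$. By \eqref{eqn: polar}, $\mU+\gamma\nabla F(\mU)=(\mU+\mD)\mS$, that is,
\begin{equation}
\label{eqn: identity}
\gamma\nabla F(\mU)=\mD\mS+\mU(\mS-\id_r).
\end{equation}

First project \eqref{eqn: identity} to the tangent space at $\mU$. The last term drops out, since the symmetric matrix $\mS-\id_r$ is orthogonal to the skew-symmetric matrix $\mU^\top\mZ$ for every tangent vector $\mZ$. Hence
\begin{equation}
\label{eqn: grad bound}
\gamma\,\|\grad F(\mU)\|\le\|\mD\mS\|\le\tfrac32\|\mD\| .
\end{equation}

Next take the inner product of \eqref{eqn: identity} with $\mD$. Both $\mU$ and $\mU+\mD$ have orthonormal columns, so the symmetric part of $\mU^\top\mD$ is $-\frac12\mD^\top\mD$. Therefore
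\[
\gamma\langle\nabla F(\mU),\mD\rangle
=\langle\mS,\mD^\top\mD\rangle-\tfrac12\langle\mS-\id_r,\mD^\top\mD\rangle
=\tfrac12\langle\mS+\id_r,\mD^\top\mD\rangle\ge\tfrac34\|\mD\|^2 .
\]
The gradient $\nabla F$ is $K$-Lipschitz on the segment from $\mU$ to $\mU+\mD$, and $K/2\le1/(4\gamma)$. Using \eqref{eqn: grad bound} in the last step, we get
\[
F(\mU+\mD)-F(\mU)\ \ge\ \Big(\frac{3}{4\gamma}-\frac K2\Big)\|\mD\|^2
\ \ge\ \frac{\|\mD\|^2}{4\gamma}+\frac{\|\mD\|^2}{4\gamma}
\ \ge\ \frac K2\|\mD\|^2+\frac\gamma9\|\grad F(\mU)\|^2 . \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{trap}}
\label{proof trap}

\begin{proof}
Work in a smooth chart of $\st(n,r)$ that sends $\mU_*$ to $\zero$. Near $\zero$, the chart distorts distances and gradient norms by bounded factors. So, with a smaller $c>0$ and with norms and derivatives now taken in coordinates, \eqref{eqn: ascent} reads
\[
F(\Psi(\vx))-F(\vx)\ge c\,\big(\|\Psi(\vx)-\vx\|^2+\|\nabla F(\vx)\|^2\big)\qquad\text{for $\vx$ near $\zero$.}
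\]
We have $\Psi(\zero)=\zero$ and $\nabla F(\zero)=\zero$. Put $\mL=\D\Psi(\zero)$, $\mH=\nabla^2F(\zero)$ and $q(\vu)=\langle\vu,\mH\vu\rangle$. Substituting $\vx=\tau\vu$, dividing by $\tau^2/2$ and letting $\tau\to0$ gives
\[
q(\mL\vu)-q(\vu)\ge2c\,\big(\|\mL\vu-\vu\|^2+\|\mH\vu\|^2\big)\qquad\text{for all }\vu .
\]

At a critical point, $q$ is the Riemannian Hessian form written in coordinates. Thus $\mH$ has a positive eigenvalue. Let $\lambda$ be the smallest positive one, with eigenvector $\vv$. Every eigenvalue $\mu$ of $\mH$ satisfies $\mu^2\ge\lambda\mu$, so $\|\mH\vu\|^2\ge\lambda\,q(\vu)$. With $a=c\lambda$, this gives the first line below, and the second is Young's inequality:
\begin{align*}
q(\mL\vu)&\ \ge\ (1+2a)\,q(\vu)+2c\,\|\mL\vu-\vu\|^2,\\
\|\mL\vu\|^2&\ \le\ (1+a)\,\|\vu\|^2+(1+1/a)\,\|\mL\vu-\vu\|^2 .
\end{align*}
Choose $\varepsilon\in(0,\lambda)$ with $\varepsilon(1+1/a)\le2c$, and define the quadratic form
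\[
V(\vu)=q(\vu)-\varepsilon\|\vu\|^2 .
\]
Then $V(\vv)>0$. Subtracting $\varepsilon$ times the second line from the first yields
\begin{equation}
\label{eqn: linear cone}
V(\mL\vu)\ \ge\ (1+2a)\,V(\vu)+\varepsilon a\,\|\vu\|^2 .
\end{equation}

The last term absorbs the nonlinearity of $\Psi$. For $\vx,\vy$ in a closed ball $B$ around $\zero$, we have $\Psi(\vx)-\Psi(\vy)=\bar{\mL}(\vx-\vy)$, where $\bar{\mL}$ is the average of $\D\Psi$ over the segment from $\vy$ to $\vx$. Since $\D\Psi$ is continuous, we can take $B$ so small that $|V(\bar{\mL}\vu)-V(\mL\vu)|\le\varepsilon a\|\vu\|^2$ for all such $\bar{\mL}$ and all $\vu$. Then \eqref{eqn: linear cone} gives
\begin{equation}
\label{eqn: cone}
V\big(\Psi(\vx)-\Psi(\vy)\big)\ \ge\ (1+2a)\,V(\vx-\vy)\qquad\text{for all }\vx,\vy\in B .
\end{equation}

Now let $\vx,\vy\in N(B)$. Iterating \eqref{eqn: cone} shows that $(1+2a)^t\,V(\vx-\vy)\le V\big(\Psi^t(\vx)-\Psi^t(\vy)\big)$ for all $t$. The right side is bounded, so $V(\vx-\vy)\le0$. As $V(\vv)>0$, every line parallel to $\vv$ meets $N(B)$ in at most one point. The set $N(B)$ is closed, hence measurable, and Fubini's theorem shows that it has measure zero.
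\end{proof}

\section{Dependence of the null set on the step size}
\label{sec: example}

This appendix only justifies Remark~\ref{rem: quantifier}.

\begin{proposition}
Let $n=d=3$ and $r=1$, and let $\tX$ be the symmetric tensor of the cubic form $p(x,y,z)=z^3+3y^2z+3x^2y$. For every $\Gamma>0$ there is a nonempty open subset of $\st(3,1)$ from each point of which PGD converges to a strict saddle for some constant step size $\gamma\in[\Gamma/2,\Gamma]$.
\end{proposition}

\begin{proof}
Here $F=p^2$ on the unit sphere. Give the unit vector in the direction $(x,y,1)$ the coordinates $(x,y)$. Then $F=1-3x^2+3y^2$ up to higher-order terms, so the origin is a strict saddle. With $\tau=6\gamma\,p(x,y,1)/(1+x^2+y^2)^2$, one PGD step sends $(x,y)$ to
\[
x'=\frac{x+2\tau xy}{1+\tau(1+y^2)},\qquad y'=\frac{y+\tau(2y+x^2)}{1+\tau(1+y^2)} .
\]
As $\gamma$ runs over $[\Gamma/2,\Gamma]$, the parameter $s=6\gamma/(1+6\gamma)$ runs over an interval $[s_1,s_2]\subset(0,1)$. For $x>0$ put $k=-y/x^2$. Uniformly in $s\in[s_1,s_2]$ and $k\in[0,1]$,
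\[
x'=(1-s)\,x+\bigO(x^3),\qquad k'-k=\frac{s}{(1-s)^2}\big((3-s)k-1\big)+\bigO(x^2).
\]
Fix $\frac1{3-s_1}<\kappa_1<\kappa_2<\frac1{3-s_2}$. There are $\delta,\eta>0$ such that, for $0<x<\delta$ and $k\in[0,1]$:
\begin{enumerate}
\item[(i)] $0<x'\le(1-\eta)x$;
\item[(ii)] $k'\ge k+\eta$ if $k=1$, or if $s=s_1$ and $k\ge\kappa_1$;
\item[(iii)] $k'\le k-\eta$ if $k=0$, or if $s=s_2$ and $k\le\kappa_2$.
\end{enumerate}
Start at any point of the open set $\{0<x<\delta,\ \kappa_1<k<\kappa_2\}$. Let $A_+$ and $A_-$ be the sets of $s$ for which $k_t$ leaves $[0,1]$ and first does so upward or downward, respectively. They are disjoint, with $s_1\in A_+$ by (ii) and $s_2\in A_-$ by (iii). If $s\in A_+$ has exit time $T$, then $k_T>1$, and $k_t>0$ for all $t<T$ by (iii). These strict inequalities persist for nearby $s$, so $A_+$ is open in $[s_1,s_2]$. Likewise $A_-$ is open, by (ii). By connectedness some $s$ lies in neither set. For this $s$ we have $|y_t|\le x_t^2$ for all $t$, and $x_t\to0$ by (i).
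\end{proof}

\end{document}
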